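# Worst-Case Performance of Adaptive Relay Boundary Control of a Thermal Process: Exact for One Relay with Moderate Leakage, Asymptotically Exact for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive sliding-mode boundary controller of Mayr, Pisano, Koch and Reichhartinger is studied under bounded matched disturbances and a stabilizing proportional gain. For one relay whose leakage rate does not exceed the first Dirichlet eigenvalue, the largest relay gain, boundary error and $L_2$ error reachable from rest are determined exactly: they are peaks of one linear step response. With positive leakage they are also the least ultimate bounds. The restriction on the leakage is necessary whenever the gain of that response stops rising in finite time. For two relays, two-sided bounds are proved that meet as the adaptation rates grow with the other parameters fixed. In this limit the gain overestimation factor is $1.300\ldots$, and the Lyapunov ultimate bound can be multiplied by a constant close to $0.567$, but by no smaller one. Finally, the ultimate error is shown not to vanish with the leakage, even for a fixed smooth disturbance.

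## 1 Introduction

A relay rejects a matched disturbance once its gain exceeds the disturbance amplitude. If that amplitude is unknown, the gain can be adapted online [2, 3]. Mayr, Pisano, Koch and Reichhartinger [1], extending [4], place such a relay at each end of a reaction-diffusion process. They prove convergence for nondecreasing gains (monodirectional adaptation) and ultimate boundedness for gains with leakage (bidirectional adaptation).

These results rest on Lyapunov inequalities, whose conservatism is not known. In the notation of Section 2, the ultimate $L_2$ bound of [1] is never smaller than
$$\mathcal B_0=\Big(\sum_{i=0}^1\frac{\theta(i)\,\Phi_i^2}{b_i\gamma_i}\Big)^{1/2},$$
and its bound on a monodirectional gain started from rest is never smaller than $2\Phi_i$. Moreover, [1, Remark 1] suggests that the ultimate error vanishes with the leakage, while noting that the proof does not give this.

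Related phenomena are known in finite dimensions. Leakage can cause bursting [5]. A residual error of exact order $\gamma^{-1/2}$ occurs in a relative-degree-one adaptive loop [6]. The overshoot of a scalar sliding variable is estimated in [7] by comparison with an affine adaptation law, and planar sliding-mode systems are classically treated by majorant curves [8]. Planar arguments do not apply directly here, because heat stored in the domain returns to the boundary later.

### 1.1 Contribution and paper structure

The main step is to show that a majorant curve exists despite this memory, provided that the gain forgets no faster than the slowest Dirichlet mode. At equal gain, the step response then dominates every other response from rest, mode by mode. The proof adapts the sliding method of Berestycki and Nirenberg [9], a Kato-type inequality [10], and the usual minimum principle for nonlocal operators with nonnegative kernels.

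The problem is formulated in Section 2. Section 3 gives the exact single-relay result (Theorem 1), two-sided bounds for two weakly coupled relays (Theorem 2), and an error floor valid for all positive leakage rates (Theorem 3). Section 4 derives the sharp constants for fast adaptation (Theorem 4) and considers the beam of [1]. Section 5 concludes.

### 1.2 Notation

The norm and inner product of $L_2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Signals and kernels are extended by zero to $t<0$. Convolution in time is denoted by $*$ and the Laplace transform by a hat. For $t\ge0$, $e_\mu(t)=e^{-\mu t}$. Derivatives of nonsmooth signals are distributional. The symbols $C$ and $\eta$ denote generic positive constants.

## 2 Problem formulation

The process of [1] is
$$z_t=(\theta(x)z_x)_x+\lambda(x)z,\qquad 0<x<1,$$
$$-b_0z_x(0,t)+a_0z(0,t)=u_0+\psi_0,\qquad b_1z_x(1,t)+a_1z(1,t)=u_1+\psi_1 .$$
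With $y_i(t)=z(i,t)$, the controller is
$$u_i=-k_iy_i-M_i\sigma_i,\qquad \sigma_i\in\operatorname{Sign}(y_i),\qquad \dot M_i=-\alpha_iM_i+\gamma_i|y_i|, \tag{1}$$
where $\operatorname{Sign}(0)=[-1,1]$, $\gamma_i>0$, $\alpha_i\ge0$ and $M_i(0)\ge0$. Put $\beta_i=\theta(i)/b_i$ and
$$\mathfrak q(f,v)=\int_0^1(\theta f'v'-\lambda fv)\,dx+\sum_i\beta_i(a_i+k_i)f(i)v(i).$$

**Assumption 1.** The function $\theta\in C^1[0,1]$ is positive, $\lambda\in L_\infty(0,1)$, $b_i>0$, and $\mathfrak q(f,f)\ge\eta\|f\|^2$ on $H^1(0,1)$.

Thus the proportional feedback is stabilizing, and $\mathfrak q$ is coercive on $H^1$. Both tuning rules of [1] imply this assumption, by the common part of the proof of its Theorem 1.

**Assumption 2.** The disturbances are measurable and $|\psi_i|\le\Phi_i$, where $\Phi_i>0$. Such disturbances are called admissible.

Solutions are functions $z\in C([0,\infty);L_2)\cap L_{2,\rm loc}([0,\infty);V)$ that satisfy
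$$\frac{d}{dt}\langle z,f\rangle+\mathfrak q(z,f)=\sum_i\beta_i(\psi_i-M_i\sigma_i)f(i),\qquad f\in V, \tag{2}$$
together with (1). Let $0<\mu_1<\mu_2<\cdots$ and $\varphi_n$ be the Dirichlet eigenvalues and orthonormal eigenfunctions of $-(\theta f')'-\lambda f$. Three choices of $V$ are used.

- The *two-relay loop* of [1] has $V=H^1(0,1)$.
- The *single-relay loop at end $i$* has $V=\{f\in H^1:f(1-i)=0\}$. The other end is held at zero, as in a sliding mode, and its gain is discarded.
- The auxiliary single-relay loop *with cut-off $n_i$* has the further constraints $\langle f,\varphi_n\rangle=0$ for $n<n_i$. The choice $n_i=1$ gives the preceding loop.

Let $F$ be one of $M_i$, $|y_i|$ and $\|z\|$. Its worst transient and its least ultimate bound are
$$\mathcal T[F]=\sup_\psi\ \sup_{t\ge0}F(t),\qquad \mathcal U[F]=\sup_{\psi,\,z(0),\,M(0)}\ \limsup_{t\to\infty}F(t).$$
Here $\psi$ is admissible, and in $\mathcal T$ the loop starts *from rest*, that is, $z(0)=0$ and $M_i(0)=0$. A statement about $\mathcal W$ is asserted for $\mathcal W=\mathcal T$, and also for $\mathcal W=\mathcal U$ if all leakage rates in the loop are positive. The goal is to compute $\mathcal W[F]$.

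## 3 Worst-case analysis

Assumptions 1 and 2 are in force throughout.

### 3.1 Well posedness and boundary equations

**Lemma 1.** *Each of the three loops has the following properties.*

*(a) There is a unique global solution. On bounded intervals, $(z,M)$ in the uniform norm and $y_i$ in $L_2$ depend continuously on the initial state and on $\psi\in L_2$, uniformly in $\alpha_i\ge0$. Each $y_i$ is continuous for $t>0$, and on $\mathbb R$ for a start from rest.*

*(b) Let all leakage rates be positive. Then $M_i$ is bounded, and $y_i$ is bounded and uniformly continuous on $[1,\infty)$. If a disturbance segment of length $\tau$ recurs after pauses ($\psi=0$) whose lengths tend to infinity, then $\limsup F$ is at least the maximum of $F$ on $[0,\tau]$ in the response from rest to that segment. In particular, $\mathcal U[F]\ge\mathcal T[F]$.*

**Proof.** Let $(\nu_k,\chi_k)$ be the eigenpairs of $\mathfrak q$ on $V$. Take Galerkin approximations on $\chi_1,\dots,\chi_n$, with $\sigma_i=\tanh(ny_i)$. The inequality
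$$\tfrac12\tfrac d{dt}\|z\|^2+\mathfrak q(z,z)\le\sum_i\beta_i\Phi_i|y_i|$$
and (1), (2) bound $z$ in $L_2(V)$, $M_i$ in $H^1$ and $z_t$ in $L_2(V')$ on bounded intervals. By the Aubin–Lions lemma, along a subsequence $z$ converges in $L_2(C[0,1])$, $M_i$ converges uniformly, and $\sigma_i$ converges weakly to a selection of $\operatorname{Sign}(y_i)$. The limit is a solution.

Since Sign is monotone and the gains are nonnegative, the difference of two solutions obeys
$$\frac12\frac d{dt}\Big(\|\tilde z\|^2+\sum_i\tilde M_i^2\Big)+\mathfrak q(\tilde z,\tilde z)\le C\sum_i(|\tilde\psi_i|+|\tilde M_i|)|\tilde y_i| ,$$
with $C$ independent of $\alpha_i$. Coercivity and Gronwall's lemma give uniqueness and continuous dependence.

Because $\|f\|_\infty^2\le C\|f\|\|f\|_{H^1}$, the semigroup $S$ of $\mathfrak q$ satisfies $\|S(t)f\|_\infty\le Ct^{-1/4}e^{-\eta t}\|f\|$. Hence the kernels $G_{ij}=\beta_j\sum_k\chi_k(i)\chi_k(j)e_{\nu_k}$ are integrable, and
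$$y_i(t)=(S(t)z(0))(i)+\sum_j\big(G_{ij}*(\psi_j-M_j\sigma_j)\big)(t). \tag{3}$$
This gives the continuity claims in (a).

For (b), the function $E=\frac12\|z\|^2+\sum\frac{\beta_i}{2\gamma_i}M_i^2$ satisfies $\dot E\le-\eta E+C\sum\psi_i^2$. So $E$ is bounded, and (3) gives the claims on $y_i$. Moreover, $E$ tends to zero along the ends of the pauses, and continuous dependence completes the proof. ∎

The dynamics are next reduced to the boundary. Let $\ell_i$ solve $(\theta\ell_i')'+\lambda\ell_i=0$ with $\ell_i(i)=1$ and $\ell_i(1-i)=0$. Integration by parts gives
$$p_{i,n}:=\mu_n\langle\ell_i,\varphi_n\rangle=(-1)^i\theta(i)\varphi_n'(i)\ne0 .$$
For given cut-offs $n_0,n_1\ge1$ define
$$N_i=\sum_{n\ge n_i}\frac{p_{i,n}^2}{\mu_n}e_{\mu_n},\qquad q_i=\mathfrak q(\ell_i,\ell_i)+\sum_{n<n_i}\frac{p_{i,n}^2}{\mu_n},$$
$$\Lambda_iy=\frac{q_iy+(N_i*y)'}{\beta_i},\qquad P_iy=\sum_{n\ge n_i}p_{i,n}(e_{\mu_n}*y)\varphi_n,$$
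$$\kappa_{ii}=\sum_{n<n_i}p_{i,n}^2e_{\mu_n},\qquad \kappa_{01}=\kappa_{10}=\sum_{n\ge1}p_{0,n}p_{1,n}e_{\mu_n}.$$
On $(0,\infty)$, the kernel $N_i$ is positive and decreasing, with integral at most $\|\ell_i\|^2$. Put $K_{ii}=\sum_{n<n_i}p_{i,n}^2$ and $K_{01}=K_{10}=p_{0,1}p_{1,1}$.

**Lemma 2.** *One has $0\le\kappa_{ij}\le K_{ij}e_{\mu_1}$. For $t>0$, the two-relay loop satisfies*
$$\Lambda_iy_i=\psi_i-M_i\sigma_i+\beta_i^{-1}\sum_j\kappa_{ij}*y_j+\omega_i, \tag{4}$$
$$\|z-z^D\|^2=\sum_i\|P_iy_i\|^2+\sum_{i,j}\int_0^t\!\!\int_0^t\kappa_{ij}(r+r')\,y_i(t-r)\,y_j(t-r')\,dr\,dr'. \tag{5}$$
*The single-relay loop with cut-off $n_i$ satisfies*
$$\Lambda_iy_i=\psi_i-M_i\sigma_i+\omega_i,\qquad z=z^D+P_iy_i. \tag{6}$$
*The terms $\omega_i$ and $\|z^D\|$ tend to zero as $t\to\infty$, and they vanish identically if $z(0)=0$.*

**Proof.** Note that $z-\sum_jy_j\ell_j\in H^1_0$ and that $\ell_j$ is $\mathfrak q$-orthogonal to $H^1_0$. Testing (2) with $\varphi_n$ therefore yields
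$$\langle z,\varphi_n\rangle=\langle z(0),\varphi_n\rangle e_{\mu_n}+\sum_jp_{j,n}\,e_{\mu_n}*y_j .$$
The first terms define $z^D$, and Parseval's identity gives (5). Testing with $\ell_i$ yields
$$\sum_j\big[\mathfrak q(\ell_i,\ell_j)y_j+(N_{ij}*y_j)'\big]=\beta_i(\psi_i-M_i\sigma_i+\omega_i), \tag{7}$$
where $N_{ij}=\sum_{n\ge1}\mu_n^{-1}p_{i,n}p_{j,n}e_{\mu_n}$ and $\beta_i\omega_i=-\frac d{dt}\langle z^D,\ell_i\rangle$. The term with $j=i$ equals $\beta_i\Lambda_iy_i-\kappa_{ii}*y_i$.

For the other term, let $U(\cdot,s)$ solve $(\theta U')'+\lambda U=sU$ with $U(0,s)=0$ and $\theta(0)U'(0,s)=1$. For $s>0$, the function $f=U(\cdot,s)/U(1,s)$ satisfies
$$\mathfrak q(f,v)+s\langle f,v\rangle=-v(0)/U(1,s)\quad\text{whenever }v(1)=0 .$$
Taking $v=\varphi_n$ gives $\langle f,\varphi_n\rangle=p_{1,n}/(s+\mu_n)$. Taking $v=\ell_0$ then gives
$$\mathfrak q(\ell_0,\ell_1)+s\hat N_{01}(s)=-1/U(1,s). \tag{8}$$
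The function $U(1,\cdot)$ is entire of order at most $1/2$, has exactly the simple zeros $-\mu_n$, and is positive on $[0,\infty)$. Hadamard's factorization gives
$$\frac1{U(1,s)}=\frac1{U(1,0)}\prod_n\frac{\mu_n}{s+\mu_n}.$$
This is the transform of $\kappa=Ce_{\mu_1}*\Pi$, where $\Pi$ is the law of a sum of independent exponential variables with rates $\mu_2,\mu_3,\dots$. Hence $e^{\mu_1t}\kappa(t)$ is nonnegative and nondecreasing.

By (8), $\kappa=-N_{01}'=\kappa_{01}$ on $(0,\infty)$, and the term with $j\ne i$ in (7) is $-\kappa*y_j$. This proves (4). The series for $\kappa_{01}$ shows that $e^{\mu_1t}\kappa(t)\to K_{01}$, which proves the bound on $\kappa_{01}$. The bound on $\kappa_{ii}$ is immediate.

Finally, (6) follows from the same tests with $\varphi_n$, $n\ge n_i$, and with $\tilde\ell_i=\ell_i-\sum_{n<n_i}\langle\ell_i,\varphi_n\rangle\varphi_n$. ∎

### 3.2 Reference response

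Replacing $\sigma_i$ by $1$ and $|y_i|$ by $y_i$ gives the *linear loop*. Its response from rest solves the relay loop for as long as all $y_i\ge0$.

This response is the only exponentially bounded solution of (4), respectively (6), with $\sigma_i=1$, $\omega_i=0$ and $M_i=\gamma_ie_{\alpha_i}*y_i$. Indeed, the Laplace transform of (7), respectively (6), then has a positive definite coefficient matrix for $s>0$. One may therefore prescribe nonnegative boundary values and read off the disturbance that produces them.

Fix an end and a cut-off, and drop the index $i$. Let $h$, $g$ and $w=Pg$ be the gain, boundary value and state of the linear single-relay loop, started from rest with $\psi\equiv1$. Then
$$\Lambda g+h=1,\qquad \dot h+\alpha h=\gamma g,\qquad \hat h(s)=\frac{\gamma}{s\,[(s+\alpha)\hat\Lambda(s)+\gamma]}, \tag{9}$$
where $\hat\Lambda(s)=(q+s\hat N(s))/\beta$.

By (3), $g=G*(1-h)$, where $G=G_{ii}$ is positive and decreasing and $\hat G\hat\Lambda=1$. As $t\downarrow0$, one has $g\sim\int_0^tG$ and $h=O(tg)$, so $\dot h>0$ initially. Let $T\in(0,\infty]$ be the first positive zero of $\dot h$, with $T=\infty$ if there is none. Then $g>0$ on $(0,T)$. Define
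$$H=\sup_{0\le t<T}h(t),\qquad Y=\sup_{0\le t<T}g(t),\qquad B=\sup_{0\le t<T}\|w(t)\| .$$

Put $c=1+\alpha q/(\beta\gamma)$. The linear loop has the equilibrium $h_\infty=1/c$, $w_\infty=\alpha\tilde\ell/(\gamma c)$, and $\|w-w_\infty\|^2+\frac\beta\gamma(h-h_\infty)^2$ is nonincreasing. Hence $h$, $w$ and $g$ are bounded, and
$$H\le1+\sqrt{1+\alpha^2\|\ell\|^2/(\beta\gamma)} . \tag{10}$$

### 3.3 Main result

In Lemmas 3–5 it is assumed that **$\alpha\le\mu_{n_i}$**. Define
$$\mathcal Lf=\gamma^{-1}\Lambda(\dot f+\alpha f)+f .$$
Since $N$ is integrable, $\mathcal L$ also acts on functions that are constant near $-\infty$. It multiplies constants by $c$, and $\mathcal Lh=1$ on $(0,\infty)$.

**Lemma 3.** *Let $D\ge0$ be continuous on $(-\infty,t]$ and constant near $-\infty$, and let $D(u_*)=0$ for some $u_*<t$. Then $\mathcal LD\le-\eta<0$ cannot hold in a neighbourhood of $u_*$.*

**Proof.** Let $f$ be smooth and constant near $-\infty$, with $\dot f(u)=0$ and $f\ge f(u)\ge0$ on $(-\infty,u]$. Integrating by parts in each term of $N*(\ddot f+\alpha\dot f)$ gives
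$$\mathcal Lf(u)=cf(u)+\frac1{\beta\gamma}\sum_{n\ge n_i}p_n^2(\mu_n-\alpha)\int_0^\infty e^{-\mu_nr}\,[f(u-r)-f(u)]\,dr\ge0. \tag{11}$$

Suppose that $\mathcal LD\le-\eta$ near $u_*$. Choose a smooth $\xi\ge0$ that vanishes only at $u_*$, is constant outside a compact set, and satisfies $|\mathcal L\xi|\le\eta/2$. Let $D_\epsilon$ be a mollification of $D$, and fix $t'\in(u_*,t)$.

The minimizers of $D_\epsilon+\xi$ on $(-\infty,t']$ tend to $u_*$ as $\epsilon\to0$. Since $\mathcal L$ commutes with mollification, $\mathcal L(D_\epsilon+\xi)\le-\eta/2$ at these points for small $\epsilon$. This contradicts (11). ∎

The next two lemmas concern a locally integrable signal $y$, zero for $t<0$, and the equation
$$\Lambda y=d-m\sigma,\qquad \sigma\in\operatorname{Sign}(y),\qquad m=\gamma e_\alpha*|y|. \tag{12}$$

**Lemma 4.** *Let $A>0$ and $0<\tau<T$. Let $y$ be continuous on $[t-\tau,t]$, and let (12) hold on $(t-\tau,t)$ with $|d|\le A$. If $m(t)=Ah(\tau)$, then*
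$$m(t-r)\ge Ah(\tau-r)\quad\text{for all }r\ge0, \tag{13}$$
$$\dot m(t)\le A\dot h(\tau),\qquad |y(t)|\le Ag(\tau),\qquad \|Py(t)\|\le A\|w(\tau)\|. \tag{14}$$

**Proof.** Suppose that (13) fails at $t-r=t_1$. Necessarily $t_1\in(t-\tau,t)$. Since $h$ is strictly increasing on $[0,\tau]$, one can choose successively $s_1$ slightly above $t-\tau$, $A'$ slightly above $A$, and a small $\epsilon>0$, such that
$$m(t)>A'h(t-s_1),\qquad m(t_1)+\epsilon<A'h(t_1-s_1),\qquad c\epsilon<A'-A .$$
For $s\in[s_1,t]$ and $u\le t$ put
$$D_s(u)=m(u)+\epsilon-A'h(u-s).$$
The minimum of $D_s$ is continuous in $s$, negative for $s=s_1$ and positive for $s=t$. Fix $s$ for which it is zero, and let $u_*$ be a minimizer.

Since $D_s\ge\epsilon$ on $(-\infty,s]$ and $D_s(t)>0$, one has $s<u_*<t$. Therefore $\dot m(u_*)=A'\dot h(u_*-s)>0$, which forces $y(u_*)\ne0$.

Let $\varsigma$ be the sign of $y(u_*)$. The function $v=|y|-\varsigma y$ is nonnegative and vanishes near $u_*$. As $N$ is decreasing, $N*v$ is nonincreasing there, so $\Lambda v\le0$. Consequently, near $u_*$,
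$$\mathcal Lm=\Lambda|y|+m\le\varsigma\Lambda y+m=\varsigma d\le A .$$
Thus $\mathcal LD_s\le A+c\epsilon-A'<0$ near $u_*$, contrary to Lemma 3. This proves (13).

Differentiating (13) at $r=0$ gives the first inequality in (14). The second follows from $\gamma|y|=\dot m+\alpha m$. For the third, use the identity
$$\gamma\,e_\mu*|y|=m-(\mu-\alpha)\,e_\mu*m. \tag{15}$$
For $n\ge n_i$, (13) and (15) give $(e_{\mu_n}*|y|)(t)\le A(e_{\mu_n}*g)(\tau)$. Squaring, multiplying by $p_n^2$ and summing completes the proof. ∎

**Lemma 5.** *Let $A>0$, and let (12) hold on $(0,\infty)$.*

*(a) If $y$ is continuous on $\mathbb R$ and $|d|\le A$ on $(0,t_1)$, then on $[0,t_1]$*
$$m\le AH,\qquad |y|\le AY,\qquad \|Py\|\le AB. \tag{16}$$

*(b) If $\alpha>0$, $y$ is bounded and uniformly continuous on $[1,\infty)$, and $\limsup|d|\le A$, then (16) holds for the upper limits as $t\to\infty$.*

**Proof.** (a) Equation (12) extends to $\mathbb R$ with $d=0$ for $t<0$. Suppose that $m(t)>AH$. For each $\tau\in(0,T)$, Lemma 4 applies with the amplitude $m(t)/h(\tau)>A$ and gives
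$$\dot m(t)\le m(t)\,\dot h(\tau)/h(\tau). \tag{17}$$
The infimum of $\dot h/h$ on $(0,T)$ is zero, because either $\dot h(T)=0$, or $T=\infty$ and $h$ is bounded. So $\dot m\le0$ wherever $m>AH$. Since $m(0)=0$, it follows that $m\le AH$.

Now let $A'>A$. If $m(t)=0$, then $y$ vanishes up to time $t$. Otherwise $m(t)=A'h(\tau)$ for some $\tau\in(0,T)$, and (14) gives $|y(t)|\le A'Y$ and $\|Py(t)\|\le A'B$. Letting $A'\downarrow A$ proves (16).

(b) It is first shown that $cH\ge1$. Apply (a) to the single-relay loop started from rest with $\psi\equiv1$. Its boundary value $y^\circ$ is bounded, and its gain satisfies $m^\circ\le H$. Integrating $1\le\Lambda y^\circ+m^\circ$ over $(0,t)$ and using $\gamma|y^\circ|=\dot m^\circ+\alpha m^\circ$ gives $t\le cHt+O(1)$, as required.

Suppose now that $\bar m:=\limsup m>AH$, and take $t_k\to\infty$ with $m(t_k)\to\bar m$. Along a subsequence, $y(t_k+\cdot)\to y_\infty$ locally uniformly and $m(t_k+\cdot)\to m_\infty$ locally in $C^1$. Here $m_\infty\le m_\infty(0)=\bar m$.

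If $m_\infty(u)>AH$, then for each fixed $\tau$, inequality (17) holds at $t=t_k+u$ for large $k$. Hence $\dot m_\infty(u)\le0$. It follows that $m_\infty=\bar m$ on $(-\infty,0]$, so $y_\infty$ is a constant there, equal to $\pm\alpha\bar m/\gamma$.

Integrate (12) over $(t_k-1,t_k)$. By dominated convergence, $N*y$ has the same limit at both endpoints. The result is $c\bar m\le A$, which contradicts $c\bar m>cHA\ge A$. Thus $\limsup m\le AH$.

Finally, let $A'>A$. For large $t$, one has $m(t)=A'h(\tau)$ with $\tau$ in a fixed compact subset of $[0,T)$, and $|d|\le A'$ on $(t-\tau,t)$. Apply (14) and let $A'\downarrow A$. ∎

**Theorem 1.** *Consider the single-relay loop, with $n_i=1$.*

*(i) **Moderate leakage.** If $0\le\alpha\le\mu_1$, then*
$$\mathcal W[M]=\Phi H,\qquad \mathcal W[|y|]=\Phi Y,\qquad \mathcal W[\|z\|]=\Phi B. \tag{18}$$
*The step $\psi\equiv\Phi$ realizes the three values of $\mathcal T$. For $\alpha>0$, the disturbance equal to $\Phi$ on $\bigcup_{k\ge1}[k^2,k^2+k]$ and zero elsewhere realizes the three values of $\mathcal U$ from every initial state.*

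*(ii) **Fast leakage.** If $\alpha>\mu_1$ and $T<\infty$, then each left-hand side in (18) is strictly larger than its right-hand side.*

**Proof.** *(i) Moderate leakage.* By (6), equation (12) holds with $m=M-M(0)e_\alpha$ and $d=\psi+\omega-M(0)e_\alpha\sigma$. Lemmas 1 and 5 give the upper bounds. Since $g\ge0$ on $[0,T)$, the response from rest to $\psi\equiv\Phi$ equals $\Phi(w,h)$ there. This gives equality for $\mathcal T$. Lemma 1(b) gives equality for $\mathcal U$ with the stated disturbance.

*(ii) Fast leakage.* The idea is to store heat, wait until the gain has forgotten it, and then apply the step. Take $\xi\in C_c^\infty(0,1)$ with $\xi\ge0$ and $\xi\not\equiv0$, and put $\zeta=\Lambda\xi+\gamma e_\alpha*\xi$. Scale $\xi$ so that $|\zeta|\le\Phi$. For $t>1$,
$$\zeta(t)=\gamma e^{-\alpha t}\int_0^1e^{\alpha r}\xi(r)\,dr-\frac1\beta\sum_np_n^2e^{-\mu_nt}\int_0^1e^{\mu_nr}\xi(r)\,dr .$$
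Since $\alpha>\mu_1$, this is negative for large $t$. Choose $R>1$ and $\epsilon>0$ with $\zeta\le-\epsilon$ on $[R,R+T]$. The disturbance
$$\psi=\zeta+(\Phi+\epsilon)\mathbf 1_{\{t>R\}}$$
is then admissible up to time $R+T$. By Section 3.2, it produces $y=\xi+(\Phi+\epsilon)g(\cdot-R)\ge0$ on that interval.

The contributions of $\xi$ to $M$ and to each $e_{\mu_n}*y$ are nonnegative. So the three peaks are at least $\Phi+\epsilon$ times $H$, $Y$ and $B$. Lemma 1(b) transfers this to $\mathcal U$. ∎

**Remark 1.** The proof of Theorem 4 below shows that $T<\infty$ for all large $\gamma$, so case (ii) does occur. The threshold $\mu_1$ is exactly where the first coefficient in (11) changes sign.

For the two-relay loop, let $n_i$ be the least index with $\mu_{n_i}\ge\alpha_i$, and let $H_i,Y_i,B_i$ be the corresponding constants of Section 3.2. The coupling is measured by
$$v_j=\max\Big\{1,\frac{\alpha_j}{\mu_1}\Big\}\frac{\Phi_jH_j}{\gamma_j},\qquad \delta=\max_i\frac1{\beta_i\Phi_i}\sum_jK_{ij}v_j .$$

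**Theorem 2.** *Consider the two-relay loop with any $\alpha_0,\alpha_1\ge0$. If $\delta<1$, then*
$$\Phi_iH_i\le\mathcal W[M_i]\le\frac{\Phi_iH_i}{1-\delta},\qquad \Phi_iY_i\le\mathcal W[|y_i|]\le\frac{\Phi_iY_i}{1-\delta},$$
$$\sum_i\Phi_i^2B_i^2\le\mathcal W[\|z\|]^2\le\frac{\sum_i\Phi_i^2B_i^2+\sum_{i,j}K_{ij}v_iv_j}{(1-\delta)^2}.$$

**Proof.** *Upper bounds.* Start from rest, fix $t_1$, and put $R=\max_i\max_{[0,t_1]}M_i/(\Phi_iH_i)$. By (15), $e_{\mu_1}*|y_j|\le Rv_j$ on $[0,t_1]$. By Lemma 2, each $y_i$ therefore satisfies (12) with $|d|\le\Phi_i(1+\delta R)$.

Lemma 5(a) gives $R\le1+\delta R$, so both numbers are at most $1/(1-\delta)$. The claims follow from (16) and (5), since the double integral with indices $i,j$ is at most $K_{ij}R^2v_iv_j$.

For $\mathcal U$, define $R$ with upper limits, which are finite by Lemma 1(b). Absorb the decaying terms $\omega_i$ and $M_i(0)e_{\alpha_i}\sigma_i$ into $d$, and argue in the same way with Lemma 5(b).

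*Lower bounds.* Choose $\tau_i\in(0,T_i)$, and put $t_1=\max_i\tau_i$ and $s_i=t_1-\tau_i$. Prescribe $y_i=\Phi_ig_i(\cdot-s_i)$, which is nonnegative up to time $t_1$. By (4) and Section 3.2, these boundary values are produced by
$$\psi_i=\Phi_i\mathbf 1_{\{t>s_i\}}-\beta_i^{-1}\sum_j\kappa_{ij}*y_j .$$
By (15), the subtracted term lies in $[0,\delta\Phi_i]$ up to time $t_1$, so $\psi$ is admissible there.

At time $t_1$, one has $M_i=\Phi_ih_i(\tau_i)$ and $y_i=\Phi_ig_i(\tau_i)$. The double integrals in (5) are nonnegative, so also $\|z\|^2\ge\sum_i\Phi_i^2\|w_i(\tau_i)\|^2$. Taking suprema over $\tau_i$ proves the bounds for $\mathcal T$, and Lemma 1(b) proves them for $\mathcal U$. ∎

The next lower bound needs no condition on $\delta$. Let $B_i^0>0$ be the constant $B$ of end $i$ for $\alpha_i=0$ and $n_i=1$.

**Theorem 3.** *For every $\varepsilon>0$ there is an admissible smooth disturbance with bounded derivative such that, for all $\alpha_0,\alpha_1>0$ and all initial states, the two-relay loop satisfies*
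$$\limsup_{t\to\infty}\|z(t)\|\ge\max_i\Phi_iB_i^0-\varepsilon .$$

**Proof.** Take $n_0=n_1=1$, fix the maximizing end $i$, and use its reference response with $\alpha=0$. Choose $\tau\in(0,T)$ such that $\|w(\tau)\|=\max_{[0,\tau]}\|w\|$ and $\Phi_i\|w(\tau)\|>\Phi_iB_i^0-\varepsilon/2$. Let $y_f$ be the boundary response of this linear loop to an input $f$, and define the linear functional
$$J(f)=\langle Py_f(\tau),w(\tau)\rangle .$$

It is first shown that $J$ is positive. Let $\xi\ge0$ be bounded and zero near $t=0$, and put $f=1-\epsilon\xi$. For small $\epsilon>0$, one has $|f|\le1$ and $y_f>0$ on $(0,\tau]$. The gain at time $\tau$ is
$$h(\tau)-\epsilon(\dot h*\xi)(\tau)=h(\tau')\quad\text{for some }\tau'\in(0,\tau].$$
Lemma 4 gives $\|Py_f(\tau)\|\le\|w(\tau')\|\le\|w(\tau)\|$. Hence $J(f)\le J(1)$, that is, $J(\xi)\ge0$. By continuity of $J$ on $L_2(0,\tau)$, this holds for every bounded $\xi\ge0$.

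Now apply $\psi_j\equiv\Phi_j$ to the two-relay loop from rest. Testing (2) with $\min(z,0)$ gives a nonpositive right-hand side, so $z\ge0$. Since $0\le M_i\le\gamma_i\int_0^ty_i$ and $\kappa_{01}\ge0$, equation (4) gives
$$f:=\Lambda_iy_i+\gamma_i\int_0^ty_i\ \ge\ \Phi_i .$$
Thus $y_i=y_f$ and $J(f)\ge\Phi_iJ(1)$. By (5) and the Cauchy–Schwarz inequality,
$$\|z(\tau)\|\ge\|P_iy_i(\tau)\|\ge\Phi_i\|w(\tau)\| .$$

Replace the steps by admissible pulses in $C_c^\infty(0,\tau)$ that are close to them in $L_2(0,\tau)$. By Lemma 1(a), the pulses can be chosen so that $\|z(\tau)\|$ changes by less than $\varepsilon/2$, uniformly in the leakage rates. Repeat them after growing pauses and apply Lemma 1(b). ∎

**Remark 2.** This disturbance satisfies all assumptions of [1]. Under the monodirectional tuning of [1], $\|z\|$ therefore tends to zero when $\alpha_0=\alpha_1=0$. The ultimate error is thus discontinuous at zero leakage, and no other proof could supply the limit discussed in [1, Remark 1].

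## 4 Applications

### 4.1 Fast adaptation

Let $E_{3/2}$ be the Mittag-Leffler function, and put
$$h_*(t)=1-E_{3/2}(-t^{3/2}),\qquad g_*=\dot h_*,\qquad \hat g_*(s)=\frac1{1+s^{3/2}} .$$
This is the classical step response of the fractional oscillator of order $3/2$ [11].

The function $g_*$ is positive near zero. It cannot remain nonnegative, because $\hat g_*'(0+)=0$. Let $T_*$ be its first positive zero. This zero is simple: otherwise the Riemann–Liouville equation $D^{3/2}g_*=-g_*$ would give
$$\frac3{4\sqrt\pi}\int_0^{T_*}r^{-5/2}g_*(T_*-r)\,dr=0,$$
although the integrand is positive. Define
$$Q(t)=\frac1{2\sqrt\pi}\int_0^t\!\!\int_0^t\frac{g_*(t-r)\,g_*(t-r')}{(r+r')^{3/2}}\,dr\,dr',$$
$$H_*=h_*(T_*),\qquad Y_*=\max_{[0,T_*]}g_*,\qquad B_*=\max_{[0,T_*]}\sqrt Q .$$
Numerical summation of the power series gives $T_*\approx2.953$, $H_*\approx1.3002$, $Y_*\approx0.726$ and $B_*\approx0.567$. These decimals are not used in any proof.

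**Theorem 4.** *Fix the plant, $k_i$ and $\Phi_i$, and let $\alpha_0,\alpha_1$ range over a bounded subset of $[0,\infty)$. As $\gamma_0,\gamma_1\to\infty$, the two-relay loop satisfies, uniformly in the leakage rates,*
$$\mathcal W[M_i]\to H_*\Phi_i,\qquad \mathcal W[|y_i|]\sim Y_*\Phi_i\Big(\frac{\theta(i)}{b_i^2\gamma_i}\Big)^{1/3},\qquad \mathcal W[\|z\|]\sim B_*\,\mathcal B_0 .$$

**Proof.** Only finitely many cut-offs occur. Fix one, and by symmetry consider the end $i=0$.

*Short-time behaviour of the kernels.* For $n_0=1$, expansion in the $\varphi_n$ shows that
$$\beta\hat\Lambda(s)=\min\{\mathfrak q(f,f)+s\|f\|^2:\ f(0)=1,\ f(1)=0\}.$$
This is asymptotic to $\sqrt{\theta(0)s}$ as $s\to\infty$. The upper estimate follows with $f=(1-x)e^{-x\sqrt{s/\theta(0)}}$. The lower estimate follows by integrating
$$\theta f'^2+s'f^2\ge-\sqrt{s'\theta}\,(f^2)',\qquad s'=s-C\sqrt s,$$
by parts, with $C$ large. A cut-off changes $\hat\Lambda$ only by $O(1)$.

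Karamata's Tauberian theorem and the monotone density theorem [12, Section 1.7] are used in the following form. If $f\ge0$ is decreasing and $\hat f(s)\sim Cs^{-1/2}$ as $s\to\infty$, then $f(t)\sim C(\pi t)^{-1/2}$ as $t\downarrow0$. If $f'$ is also monotone, this relation may be differentiated. Applied to $G$ and $N$, this gives
$$G(t)\sim\frac{\sqrt{\theta(0)}}{b\sqrt{\pi t}},\qquad -N'(t)\sim\frac{\sqrt{\theta(0)}}{2\sqrt\pi\,t^{3/2}}. \tag{19}$$

*Rescaling.* Put $\Omega=(\gamma\sqrt{\theta(0)}/b)^{2/3}$ and
$$h_\gamma(t)=h(t/\Omega),\qquad g_\gamma(t)=\frac\gamma\Omega\,g(t/\Omega),\qquad G_\gamma(t)=\frac\gamma{\Omega^2}\,G(t/\Omega).$$
Then
$$g_\gamma=G_\gamma*(1-h_\gamma),\qquad \dot h_\gamma=g_\gamma-(\alpha/\Omega)h_\gamma .$$
By (19), $\sqrt{\pi t}\,G_\gamma(t)\to1$ uniformly on bounded intervals. Gronwall's lemma gives $h_\gamma\to h_*$, $g_\gamma\to g_*$ and $\dot h_\gamma\to g_*$, locally uniformly.

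Near $t=0$, one has $g_\gamma\ge\eta\sqrt t$ and $h_\gamma\le Ct^{3/2}$, uniformly for large $\gamma$. So $\dot h_\gamma>0$ on a fixed initial interval. Since $g_*$ changes sign at its first zero, $\Omega T\to T_*$. Hence $H\to H_*$ and $Y\sim Y_*\Omega/\gamma$.

Moreover,
$$\|w(t)\|^2=-\int_0^t\!\!\int_0^tN'(r+r')\,g(t-r)\,g(t-r')\,dr\,dr' .$$
The function $(r+r')^{-3/2}$ is integrable on bounded squares, so (19) gives
$$B^2\sim B_*^2\,\sqrt{\theta(0)}\;\Omega^{3/2}\gamma^{-2}=B_*^2\,\beta/\gamma .$$

*Coupling.* Since the $H_i$ stay bounded, $v_j=O(1/\gamma_j)$. Therefore $\delta\to0$ and $\sum K_{ij}v_iv_j=o(\mathcal B_0^2)$. Theorem 2 completes the proof. ∎

**Remark 3.** The order $\gamma^{-1/2}$ of the ultimate bound in [1] is thus optimal, and $B_*$ is its best asymptotic constant. Theorem 4 keeps $k_i$ fixed. The bidirectional tuning rule of [1] allows this, whereas its monodirectional rule makes $k_i$ grow with $\gamma_i$. Theorems 1–3 apply to both rules.

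### 4.2 The laboratory beam

For constant coefficients and $\alpha_i\le\mu_1$, all data are explicit:
$$\mu_1=\pi^2\theta-\lambda,\qquad K_{ii}=0,\qquad K_{01}=2\pi^2\theta^2,$$
$$\hat\Lambda_i(s)=a_i+k_i+b_i\sqrt{\frac{s-\lambda}\theta}\,\coth\sqrt{\frac{s-\lambda}\theta}.$$
The beam model of [1] has $\theta\approx1.23\cdot10^{-3}\,\mathrm s^{-1}$ and $\lambda\approx-2.13\cdot10^{-2}\,\mathrm s^{-1}$. Hence $\mu_1\approx0.033\,\mathrm s^{-1}$, about ten times the leakage rate $1/300\ \mathrm s^{-1}$ used there.

The Seebeck parameters are read here in V/K, since the unit mV/K printed in [1, Table 2] appears to be a misprint. Then $b_i\le1.6$ A. With $\gamma_i=4$ A/s and $\|\ell_i\|\le1$, inequality (10) gives $H_i<2.01$. For $\Phi_0=\Phi_1$,
$$\delta=\max_i\frac{2\pi^2\theta\,b_iH_{1-i}}{\gamma_{1-i}}<0.0196 .$$
For this continuous-time model, the two linear step responses (9) therefore determine the worst-case gains and boundary errors to within 2%.

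## 5 Conclusions

For one adaptive relay with leakage rate at most $\mu_1$, the worst transient and, under positive leakage, the least ultimate bound are read off a linear step response. For the two-relay controller of [1], this yields the best possible constants under fast adaptation with fixed proportional gains. Reducing a positive leakage rate cannot bring the worst ultimate error below a fixed floor.

Two cases are not solved exactly: two relays at finite adaptation rates, where Theorem 2 leaves a gap governed by the coupling, and one relay with $\alpha>\mu_1$. In the latter case, Theorem 1(ii) shows that a disturbance can exploit stored heat that the gain has already forgotten.
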